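# A Note on How Far Non-negative Polynomials Can Be from Sums of Squares of Higher Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potechin and Yang showed that a non-negative polynomial can be far, in the Gaussian $L^2$ norm, from every sum of squares of the same degree, and used this to prove a property testing lower bound. We determine what remains of this gap when the sums of squares may have a larger degree $2D$. For each $D$, we give a non-negative quartic of norm $1$ in three variables whose distance from them is $\Omega(D^{-11/4})$. We then show that the exponent cannot be improved: every non-negative polynomial of fixed degree and norm $1$ is within $D^{-11/4+o(1)}$ of such a sum of squares, uniformly in the number of variables. Consequently, for testers which use random samples and never reject a sum of squares, the dependence on the dimension disappears at $D=\epsilon^{-4/11+o(1)}$. The key tool is a dimension-free theorem on approximating $e^{iQ}$ by polynomials in $L^4$, where $Q$ is a real polynomial of fixed degree.

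## 1 Introduction

Hilbert [Hil] proved that not every non-negative polynomial is a sum of squares. Potechin and Yang [PY] asked how large this gap is in the Gaussian $L^2$ norm. They showed that a Motzkin-type polynomial of degree $2d$ is at distance $\Omega_d(1)$ from the sums of squares of degree $2d$. They also showed that its values at $n^{d/2-o(1)}$ random points of $\mathbb R^n$ agree with those of a square of small norm. A tester which never rejects a sum of squares therefore needs $n^{\Omega(d)}$ samples.

Their distance bound relies on the restriction on the degree. Berg, Christensen and Ressel [BCR] and Lasserre [Las] showed that non-negative polynomials are coefficientwise limits of sums of squares of growing degree. In this paper, we ask how much the degree can be raised before the gap in [PY], and with it the testing lower bound, disappears.

There is a large literature on quantitative approximation by sums of squares. Klep, Magron and Schötz [KMS] made Lasserre's theorem effective. Fang and Fawzi [FF] and Gribling, de Klerk and Vera [GKV] proved rates on the sphere and on $[-1,1]^n$, and [B+] tabulates many further bounds. These results use other notions of error, and the bounds in [KMS, FF, GKV] depend on $n$. Average error was studied by Lee, Prakash, de Wolf and Yuen [LPWY] for symmetric quadratics on the Boolean cube. In method, the closest works are the decomposition of non-negative smooth functions by Fefferman and Phong [FP], the obstructions to improving it found by Bony, Broglia, Colombini and Pernazza [BBCP], and Kane's structure theory for Gaussian polynomials [K1, K2].

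### 1.1 Results and Outline

Let $\Sigma_D$ be the cone of sums of squares of real polynomials of degree at most $D$. Norms, distances and probabilities refer to the standard Gaussian measure on $\mathbb R^n$.

**Theorem 1.1.**

1. There is an absolute constant $c>0$ such that for all $n\ge3$ and $D\ge1$, some non-negative quartic $f$ with $\|f\|=1$ has $\operatorname{dist}(f,\Sigma_D)\ge cD^{-11/4}$.
2. For all $d$ and $\eta>0$, there are $A$ and $C$ such that for all $n$ and $D\geq 1$, every polynomial $f$ of degree at most $d$ with $\|f\|\le1$ and $\Pr[f<0]\le D^{-A}$ has $\operatorname{dist}(f,\Sigma_D)\le CD^{-11/4+\eta}$.

Thus neither a higher fixed degree nor an unbounded number of variables gives a better exponent than a quartic in three variables.

To state the consequence for testing, let a *$(d,D,\epsilon)$-tester* be an algorithm which sees independent Gaussian points and the values there of a polynomial $f$ of degree at most $2d$ and norm at most $1$. If $f\in\Sigma_d$, it must accept whatever points are drawn. If $\operatorname{dist}(f,\Sigma_D)>\epsilon$, it must reject with probability at least $2/3$. The lower bound of [PY] concerns $D=d$, and the task gets easier as $D$ grows.

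**Theorem 1.2.** Fix $d\ge2$ and $\eta>0$.

1. If $D\le c'\epsilon^{-4/11}$, where $c'>0$ is an absolute constant, then every $(d,D,\epsilon)$-tester needs $\Omega(n^{d/2})$ samples for large $n$.
2. If $\epsilon$ is sufficiently small and $D\ge\epsilon^{-4/11-\eta}$, then there is a $(d,D,\epsilon)$-tester using $\epsilon^{-O_{d,\eta}(1)}$ samples for every $n$.

Approximating $g^2$ in $L^2$ leads us to approximate $g$ in $L^4$. In high dimension this is a real obstacle. The natural tool would be the heat smoothing conjecture of Mendel and Naor [MN] in the dual space $L^{4/3}$, and counterexamples for $1<p<2$ were recently announced [HS]. We instead prove what we need for a special class of functions.

**Theorem 1.3.** Let $Q$ be a real polynomial of degree at most $d$ in any number of variables, with $\|Q\|\le T$ and $T\ge1$. For every $0<\epsilon\le1$, there is a complex polynomial $P$ of degree $O_d(T^2\log^{5d}(10T/\epsilon))$ with $\|P-e^{iQ}\|_4\le\epsilon$.

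Here is an informal explanation of the exponent. Polynomials of degree $D$ resolve lengths down to $\delta=D^{-1/2}$. At this scale a non-negative function is a sum of squares up to error $\delta^4$, and by Hilbert's theorem on quartics it takes three variables to force this error. An error of $\delta^4$ on a set of measure $\delta^3$ has norm $\delta^{11/2}=D^{-11/4}$.

Section 2 collects conventions and standard facts. Section 3 deduces Theorem 1.2 from Theorem 1.1, and Section 4 proves Theorem 1.3. Sections 5 and 6 prove the upper bound in Theorem 1.1, first locally in bounded dimension and then in general. Section 7 gives the example.

## 2 Preliminaries

We use the following conventions.

1. $\|\cdot\|_p$ is the Gaussian $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $B(y,r)$ is a closed Euclidean ball.
2. $\mathcal P_D$ is the space of polynomials of degree at most $D$. We allow complex coefficients when approximating complex functions.
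3. Constants $c,C$, the notation $O(\cdot)$, and the words "bounded" and "small" may depend on fixed parameters such as $d$ and $\eta$. They never depend on $n$, on $D$, on the functions involved, or on the scales $r$ and $\delta$.
4. For a matrix $M$, we write $\sigma(M)=\min_{|a|=1}|a^TM|$. The Jacobian $J_q$ of a map $q$ has rows $\nabla q_i$.

The Ornstein–Uhlenbeck operator $\mathcal L=-\Delta+x\cdot\nabla$ multiplies Hermite polynomials of degree $k$ by $k$. If $x,x'$ are standard Gaussians with correlation $e^{-t}$, then $e^{-t\mathcal L}g(x)=E[g(x')\mid x]$.

**Proposition 2.1 (Hypercontractivity, see [OD]).** If $F$ is a scalar or vector valued polynomial of degree at most $d$ and $p\ge2$, then $\|F\|_p\le(p-1)^{d/2}\|F\|$. In particular, $\Pr[\,|F|>e\,p^{d/2}\|F\|\,]\le e^{-p}$.

As in [PY], we bound distances from below using pseudo-expectations. We describe these by their densities and do not normalize them.

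**Lemma 2.2.** If $V\ne0$ is in $L^2$ and $E[Vg^2]\ge0$ for all real $g\in\mathcal P_D$, then $\operatorname{dist}(f,\Sigma_D)\ge-E[Vf]/\|V\|$.

*Proof.* For $s\in\Sigma_D$, we have $-E[Vf]\le E[V(s-f)]\le\|V\|\,\|s-f\|$. ∎

**Definition 2.3.** A set is *tame* if it lies in a space of bounded dimension and is a Boolean combination of boundedly many polynomial inequalities of bounded degree. The coefficients are unrestricted. A function is tame if its graph is.

We use the following standard facts. See [BoCR] for parts 1 and 2, [KP] for part 3, and [YC, Chapter 5] for part 4.

**Proposition 2.4.**

1. Sets defined from tame sets by first-order formulas of bounded length are tame. A tame family of nonempty sets has a tame choice function. If $Z$ is tame and nonempty, then $\dim(\overline Z\setminus Z)<\dim Z$.
2. For fixed $k$, a tame function on a ball is $C^k$ off a closed tame set of positive codimension.
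3. A tame subset of $\mathbb R^m$ is a union of boundedly many tame pieces. In suitable orthonormal coordinates, each piece is the graph of a $C^1$ map on an open subset of some $\mathbb R^i$, with derivative bounded by a constant $C_m$ depending only on $m$.
4. The $\rho$-neighborhood of a tame set of codimension at least $j$ in a unit ball or unit sphere has measure $O(\rho^j)$.

**Lemma 2.5.** Fix $k$, and let $\phi$ be a tame map on a unit ball with $|\phi|=O(1)$. On some ball of radius $\Omega(1)$, the derivatives of $\phi$ of order at most $k$ exist and are $O(1)$.

*Proof.* Off a tame set of positive codimension, $\phi$ is $C^{k+1}$ and all partial derivatives of its coordinates up to that order have locally constant sign. By Proposition 2.4(4), some ball of radius $\Omega(1)$ avoids this set. On this ball, each derivative of order at most $k$ is monotone in each variable. By the mean value theorem, a bound $M$ for $\partial^\alpha\phi$ on a ball gives the bound $2M/s$ for $\partial_i\partial^\alpha\phi$ at distance $s$ from its boundary. Shrinking the ball $k$ times proves the lemma. ∎

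## 3 Property testing against sums of squares of higher degree

As a warm-up, we derive Theorem 1.2 from Theorem 1.1. The first part is the interpolation argument of [PY] applied to our example, and we do not optimize the power of $n$.

*Proof of Theorem 1.2.* For part 1, let $f$ be the quartic from Theorem 1.1. If $c'$ is small, then $\operatorname{dist}(f,\Sigma_D)>\epsilon$. Let $N=\binom nd$, let $\phi(p)\in\mathbb R^N$ list the multilinear monomials of degree $d$, and draw $m\le\sqrt N/20$ points $p_i$. Put $M_{ij}=\langle\phi(p_i),\phi(p_j)\rangle/N$.

Each diagonal entry of $M$ has mean $1$ and variance $O(1/n)$. By Proposition 2.1, they are all at least $3/4$ with probability $1-o(1)$. The off-diagonal part has expected squared Frobenius norm at most $m^2/N\le 1/400$. Also $Ef\le1$. Hence, for large $n$, with probability at least $0.9$ we have $M\succeq I/2$ and $\sum_if(p_i)\le20m$.

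In that case, the least norm combination $g$ of these monomials with $g(p_i)=\sqrt{f(p_i)}$ has $\|g\|^2\le40m/N$. So $g^2$ matches the data and $\|g^2\|\le3^d\|g\|^2\le1$. The tester must then accept $f$.

For part 2, we may assume that $D=\lceil\epsilon^{-4/11-\eta}\rceil$. Apply Theorem 1.1(2) with degree $2d$ and with $\eta'$ so small that $CD^{-11/4+\eta'}\le\epsilon$ for small $\epsilon$. Every $f$ which must be rejected then has $\Pr[f<0]>D^{-A}$. It suffices to draw $\lceil2D^A\rceil$ samples and reject if a negative value appears. ∎

## 4 Norm bounds for polynomial approximations of $e^{iQ}$

### 4.1 A lossy bound for smoothed functions

We begin with an estimate for arbitrary functions. Its complex-analytic proof follows Mendel and Naor [MN] and Eskenazis and Ivanisvili [EI]. The contraction property used in it is classical [Epp].

**Lemma 4.1.** For complex $g\in L^4$ and $0<t\le1$, the $L^4$ distance from $e^{-t\mathcal L}g$ to $\mathcal P_D$ is at most $3\exp(-Dt^{3/2}/8)\|g\|_4$.

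*Proof.* By density and scaling, assume that $g$ is a polynomial with $\|g\|_4=1$. For any complex polynomial $v$,
$$E[(\mathcal Lv)\,\bar v|v|^2]=E\big[2|v|^2|\nabla v|^2+\bar v^2\,\nabla v\cdot\nabla v\big].$$
The second term has modulus at most half the first, so this number has argument in $[-\pi/6,\pi/6]$. Differentiating $\|e^{-\zeta\mathcal L}g\|_4^4$ along rays now shows that $\|e^{-\zeta\mathcal L}g\|_4\le1$ for $|\arg\zeta|\le\pi/3$.

Let $u$ annihilate $\mathcal P_D$ and have $\|u\|_{4/3}=1$. The entire function $F(\zeta)=E[u\,e^{-\zeta\mathcal L}g]$ is bounded by $1$ on this sector. On the arc $|\zeta|=2$ of the sector we have $\operatorname{Re}\zeta\ge1$, so hypercontractivity gives
$$|F(\zeta)|\le\sum_{k>D}(\sqrt3/e)^k\le3e^{-0.4D}.$$
Since $\operatorname{Re}\zeta^{3/2}=0$ on the two boundary rays, $F(\zeta)\exp(0.4D(\zeta/2)^{3/2})$ is bounded by $3$ on the boundary of the truncated sector. The maximum principle gives $|F(t)|\le3\exp(-Dt^{3/2}/8)$, and the lemma follows by duality. ∎

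To keep $e^{iQ}$ intact we may only smooth for time $t\approx T^{-2}$, so Lemma 4.1 by itself suggests degree $T^3$. We will instead condition on all but a $\tau$ fraction of the variance and approximate the linear part of $Q$ directly. The rest of $Q$ has norm about $\tau T$. A recursive call then saves a factor of about $\tau^2$ in the degree, while undoing the conditioning costs only $\tau^{-3/2}$.

### 4.2 Construction of the approximation

We now prove Theorem 1.3, assuming as we may that $d\geq1$. With $C_0$ a large absolute constant, set
$$\lambda=\lceil\log(10T/\epsilon)\rceil,\qquad K=de(4\lambda)^{d/2},\qquad\tau=(C_0K^2)^{-2},$$
$$T_j=K^{-1}(K\tau)^{-j},\qquad D_j=T_j^2/\tau,\qquad\epsilon_j=(4j+1)e^{-\lambda}.$$
Note that $D_j\ge D_0\ge d\lambda$. Let $j^*$ be the first index with $T_{j^*}\ge T$. Then $j^*\le2+\log T$, so $\epsilon_{j^*}\le\epsilon\le1$. Moreover $D_{j^*}\le C_0^6K^{10}T^2$. Thus it suffices to prove the following lemma.

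**Lemma 4.2.** For $0\le j\le j^*$ and real $Q\in\mathcal P_d$ with $\|Q\|\le T_j$, the $L^4$ distance from $e^{iQ}$ to $\mathcal P_{D_j}$ is at most $\epsilon_j$.

*Proof.* For $j=0$, take the first $\lambda$ terms of the exponential series. The error is at most $\|Q\|_{4\lambda}^\lambda\le e^{-\lambda}$.

Assume the statement for $j<j^*$ and let $\|Q\|\le T_{j+1}$. Write $x=\sqrt{1-\tau}\,y+\sqrt\tau\,z$ with $y,z$ independent standard Gaussians. Expanding in Hermite polynomials of $z$ gives
$$Q(x)=a(y)+\xi(y)\cdot z+R_y(z),$$
where $R_y$ contains the terms of degree at least $2$.

For a function of pure Hermite degree $k$ in $x$, the terms of degree $i$ in $z$ carry the fraction $\binom ki\tau^i(1-\tau)^{k-i}$ of its squared norm. Therefore
$$E|\xi(y)|^2\le d\tau T_{j+1}^2,\qquad E\|R_y\|^2\le d^2\tau^2T_{j+1}^2.$$
Call $y$ *good* if $|\xi(y)|\le K\sqrt\tau\,T_{j+1}=\sqrt{D_j}$ and $\|R_y\|\le K\tau T_{j+1}=T_j$. By Proposition 2.1, $y$ is good except with probability $2e^{-4\lambda}$.

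For good $y$, let $P'_y\in\mathcal P_{D_j}$ be the best $L^4$ approximation to $e^{iR_y}$. It is unique and depends continuously on $y$. By induction its error is at most $\epsilon_j$, so $\|P'_y\|\le2$ and $\|P'_y\|_8\le2e^{D_j}$.

Let $P''_y$ consist of the first $k=\lceil500D_j\rceil$ terms of the series for $e^{i\xi(y)\cdot z}$. Then
$$\|P''_y-e^{i\xi(y)\cdot z}\|_8\le\frac{(8kD_j)^{k/2}}{k!}\le e^{-k}.$$
Set $P_y=e^{ia(y)}P'_yP''_y$ for good $y$, and $P_y=0$ otherwise. Finally, define
$$g(x)=E[P_y(z)\mid x].$$

### 4.3 Analysis of the approximation

Each $P_y$ has degree at most $501D_j$. For good $y$, Hölder's inequality shows that $P_y$ is within $\epsilon_j+e^{-\lambda}$ of $e^{iQ}$ in $L^4(z)$. In particular, $\|P_y\|\le3$. Since conditional expectation contracts $L^4$,
$$\|g-e^{iQ}\|_4\le\epsilon_j+3e^{-\lambda}.$$

The function $g$ need not be a polynomial, but it is a smoothed function. Write $z=\frac12z'+\frac{\sqrt3}2w$ with $y,z',w$ independent standard Gaussians. Then
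$$x=e^{-t}x'+\sqrt{1-e^{-2t}}\,w,\qquad e^{-2t}=1-\tfrac34\tau,$$
where $x'$ is a standard Gaussian determined by $y$ and $z'$.

Obtain $\widetilde P_y$ from $P_y$ by multiplying its Hermite part of degree $i$ by $2^i$. Then $E[\widetilde P_y(z')\mid y,z]=P_y(z)$. Put $\tilde g(x')=E[\widetilde P_y(z')\mid x']$. As $w$ is independent of $(y,z')$,
$$g(x)=E[\widetilde P_y(z')\mid x]=E[\tilde g(x')\mid x]=e^{-t\mathcal L}\tilde g(x).$$

By hypercontractivity, $\|\tilde g\|_4\le\sup_y\|\widetilde P_y\|_4\le3(2\sqrt3)^{501D_j}$. We also have $3\tau/8\le t\le1$ and $D_{j+1}\tau^{3/2}=C_0D_j$. If $C_0$ is large enough, Lemma 4.1 puts $g$ within $e^{-D_j}\le e^{-\lambda}$ of $\mathcal P_{D_{j+1}}$. This completes the induction, and with it the proof of Theorem 1.3. ∎

## 5 Local sums of squares in bounded dimension

Throughout this section, $a_1=6$, $a_2=9/2$, and $a_m=4$ for $m\ge3$.

### 5.1 Analysis on one small ball

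The next lemma combines the induction of Fefferman and Phong [FP] with Hilbert's theorem that non-negative polynomials of degree at most $4$ in two variables are sums of squares.

**Lemma 5.1.** For all $m\geq1$ and $0<\eta<1$, there are $K$ and $L$ with the following property. Let $F\ge0$ be a $C^K$ function on $B(0,1)\subset\mathbb R^m$ whose derivatives of orders $0,\dots,K$ have norm at most $1$ as multilinear forms. For each $0<r\le1$, there is an $s\in\Sigma_L$ with $|F-s|=O(r^{a_m-\eta})$ on $B(0,r)$.

By rescaling, the lemma also applies to functions with derivatives $O(1)$ on a ball of radius $\Omega(1)$.

*Proof.* First let $m=1$ and let $k\le K$ be even. If $P$ is the Taylor polynomial of $F$ of degree $k-1$, then $P(t)+Ct^k\ge0$ on $\mathbb R$. This follows from Taylor's theorem for $|t|\le1$ and from the bounds on the coefficients for $|t|\ge1$. A non-negative univariate polynomial is a sum of squares, so we obtain error $O(r^k)$ for any such $k$.

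Now let $m\ge2$. We may assume that $r$ is small. Set $R=r^{1-\eta/5}$ and
$$\lambda=\max\{F(0)^{1/4},\ |\nabla^2F(0)|^{1/2},\ R\},\qquad G(u)=\lambda^{-4}F(\lambda u).$$
On $B(0,1/\lambda)$ we have $|\nabla^iG|\le\lambda^{i-4}\le1$ for $4\le i\le K$. For $|u|\le1$, Taylor's theorem gives
$$0\le G(u)\le G(u)+G(-u)\le2G(0)+u^T\nabla^2G(0)u+\tfrac1{12}\le4.\tag{1}$$
So the cubic Taylor polynomial of $G$ has bounded coefficients, and all derivatives of $G$ up to order $K$ are $O(1)$ on $B(0,1)$.

We must approximate $G$ on the ball of radius $r'=r/\lambda\le r^{\eta/5}$ and multiply the error by $\lambda^4$. Let $c_0$ be a small constant.

*Case 1: $\lambda=R$.* If $m\ge3$, take $s=0$, which has error at most $4R^4$.

If $m=2$, let $P$ be the quartic Taylor polynomial of $G$. Since $|G-P|\le R|u|^5$, we have $P\ge-\sqrt R\,|u|^4$ for $|u|\le R^{-1/2}$. For $|u|\ge R^{-1/2}$, the terms of $P$ of degree at most $3$ are $O(\sqrt R\,|u|^4)$. Comparing these bounds on the circle $|u|=R^{-1/2}$ shows that the homogeneous quartic part of $P$ is at least $-O(\sqrt R)|u|^4$ there, and hence everywhere.

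It follows that $P+C\sqrt R\,|u|^4\ge0$ on $\mathbb R^2$. By Hilbert's theorem this polynomial is a sum of squares. The resulting error for $F$ is $O(R^{9/2})=O(r^{9/2-\eta})$.

*Case 2: $\lambda>R$ and $G(0)\ge c_0$.* Here $\sqrt G$ has bounded derivatives on a ball of radius $\Omega(1)$. The square of its Taylor polynomial has error $O(r'^K)$, which is $O(r^5)$ for large $K$.

*Case 3: $\lambda>R$ and $G(0)<c_0$.* Now $|\nabla^2G(0)|=1$. Choose orthonormal coordinates $u=(t,w)$ with $|\partial_t^2G(0)|=1$. By (1), the sign is positive.

There is a constant $c_1$, independent of $c_0$, such that $\partial_t^2G\ge1/2$ for $|t|,|w|\le c_1$. From $G(\pm\sqrt{c_0},0)\ge0$ we get $\partial_tG(0)=O(\sqrt{c_0})$. So if $c_0$ and $c_2$ are small, then for each $|w|\le c_2$ the function $\partial_tG(\cdot,w)$ has a unique zero $\theta(w)$ in $(-c_1,c_1)$. We have
$$G(t,w)=g(t,w)^2+G_1(w),$$
where $G_1(w)=G(\theta(w),w)\ge0$ and
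$$g(t,w)=(t-\theta)\Big(\int_0^1(1-v)\,\partial_t^2G(\theta+v(t-\theta),w)\,dv\Big)^{1/2}.$$

By the implicit function theorem, $g$ and $G_1$ have bounded derivatives up to order $K-2$. Replacing $g$ by its Taylor polynomial costs $O(r^5)$ for large $K$. If $m=2$, the univariate argument approximates $G_1$ with error $O(r^5)$ as well. If $m\ge3$, induction on $m$ approximates $G_1$ with error $O(r'^{\,4-\eta})$, and $\lambda^4r'^{\,4-\eta}\le r^{4-\eta}$. ∎

### 5.2 Analysis of the exceptional balls

For a polynomial, the larger errors occur only near sets of high codimension. This is a quantitative relative of Delzell's theorem that the points where denominators in Hilbert's 17th problem must vanish have codimension at least three [Del].

**Lemma 5.2.** Fix $m$, $d$ and $0<\eta<1$. There is an $L$ such that the following holds for small $r$. Let $h\in\mathcal P_d$ be a polynomial on $\mathbb R^m$, let $R>0$ be arbitrary, and define
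$$\Omega=\{y:\ |y|\le R,\ \ 0\le h\le1\text{ on }B(y,1)\},\qquad e(y)=\min_{s\in\Sigma_L}\ \max_{B(y,r)}|h-s|.$$
Then $e\le r^{4-\eta}$ on $\Omega$. Moreover, for $j=1,2$, the set
$$E_j=\{y\in\Omega:e(y)\ge r^{a_j-\eta}\}$$
lies within distance $O(r^{1-\eta})$ of a compact tame set of codimension at least $j+1$.

*Proof.* Let $L_0$ be large enough for Lemma 5.1 with parameter $\eta/2$ in dimensions $1$, $2$ and $m$. Choose $k$ with $(k-1)\eta\ge6$, and put $L=(L_0+1)k$ and $\rho=r^{1-\eta}$.

Lemma 5.1 gives the first claim. It also shows that $E_j$ is empty if $m\le j$, so assume that $m>j$. The function $e$ is continuous and tame, so $E_j$ is compact and tame.

*Claim.* In no orthonormal coordinates does $E_j$ contain the graph of a tame $C_m$-Lipschitz map $\psi$ from an open ball of radius $\rho$ in $\mathbb R^{m-j}$ to $\mathbb R^j$.

Suppose that it does. For each $w$ in the ball, apply Lemma 5.1 to $t\mapsto h(w,\psi(w)+t)$ in $j$ variables. This gives boundedly many polynomials $g_i(w,\cdot)$ of degree at most $L_0$ such that
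$$\Big|h(w,\psi(w)+ru)-\sum_ig_i(w,u)^2\Big|\le Cr^{a_j-\eta/2}\quad\text{for }|u|\le C_m+1.\tag{2}$$
Their coefficients are bounded, and we may choose them to be tame functions of $w$.

Rescale the ball and apply Lemma 2.5 to these coefficients and to $\psi/\rho$ minus its value at the center. We find a ball $B(w_0,c\rho)$ on which, for $1\le l\le k$, the derivatives of order $l$ are $O(\rho^{-l})$ for the coefficients and $O(\rho^{1-l})$ for $\psi$.

Let $y_0=(w_0,\psi(w_0))$. For $(w,t)\in B(y_0,r)$, inequality (2) applies with $u=(t-\psi(w))/r$. Replace $\psi$ and the coefficients by their Taylor polynomials of degree $k-1$ at $w_0$. This changes $u$ and each coefficient by $O((r/\rho)^{k-1})=O(r^6)$. It also turns each $g_i$ into a polynomial in $(w,t)$ of degree at most $L$. Hence $e(y_0)=O(r^{a_j-\eta/2})$, which contradicts $y_0\in E_j$ for small $r$. The claim follows.

Now let $Z\subseteq E_j$ be compact and tame, of dimension $i\ge m-j$. Decompose $Z$ by Proposition 2.4(3), and consider a piece which is a graph over an open set $U\subseteq\mathbb R^i$. The set $U$ contains no open ball of radius $\rho$, since a central slice of such a ball would contradict the claim.

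So each point of $U$ is joined to $\partial U$ by a segment in $U$ of length at most $\rho$. Lifting the segment shows that each point of the piece is within $O(\rho)$ of its frontier, that is, its closure minus itself. Let $Z'$ be the closure of the union of these frontiers and the pieces of lower dimension. Then $Z'\subseteq Z$ is compact and tame, $\dim Z'<i$, and $Z$ lies within $O(\rho)$ of $Z'$. Starting with $Z=E_j$, at most $j+1$ repetitions finish the proof. ∎

## 6 Removing the dependence on the dimension

In this section we prove Theorem 1.1(2). Fix $0<\eta<1/10$ and define $\delta$ by $D=\delta^{-2-15\eta}$. We may assume that $\delta$ is small, since $\operatorname{dist}(f,\Sigma_D)\le1$. We will show that if $\Pr[f<0]\le\delta^A$ for a suitable constant $A$, then
$$\operatorname{dist}(f,\Sigma_D)=O(\delta^{11/2-4\eta}).\tag{3}$$
This suffices because $\eta$ is arbitrary and $D^{-A}\le\delta^A$.

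### 6.1 Reduction to boundedly many variables

We use a form of Kane's non-singular decomposition theorem [K2, Theorem 6]. Appendix A derives this form from [K1].

**Theorem 6.1 (Kane).** For all $d,N,\eta>0$, there is an $M$ such that the following holds for small $\delta$. If $f\in\mathcal P_d$ and $\|f\|\le1$, then there are $q_1,\dots,q_m\in\mathcal P_d$ with $m\le M$ and $\|q_i\|\le1$, and a polynomial $h$ of degree at most $M$, such that
$$\|f-h(q)\|\le\delta^N,\qquad\Pr[\sigma(J_q)<\delta^\eta]\le\delta^N.$$

Apply this with $N=24$. If $m=0$, then $f$ is within $O(\delta^{24})$ of a non-negative constant and we are done. Otherwise, put
$$\ell=\delta^{6\eta},\qquad Y=q(x)/\ell,\qquad\tilde h(y)=\tfrac13\delta^\eta\big(h(\ell y)+\delta^7\big).$$
Let $\Omega$ be the set in Lemma 5.2 for $\tilde h$ and $R=\delta^{-7\eta}$. Although $\tilde h$ may take negative values, we now show that it is non-negative around typical values of $Y$. The proof restricts to a random sphere, a device also used in [K1].

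**Lemma 6.2.** There is a constant $A$ such that if $\Pr[f<0]\le\delta^A$, then:

1. $\Pr[Y\notin\Omega]=O(\delta^{24})$.
2. For every compact tame set $Z\subset\mathbb R^m$ of codimension at least $j$ and every $0<\rho\le1$, we have $\Pr[\operatorname{dist}(Y,Z)\le\rho]=O(\rho^j+\delta^{24})$.

*Proof.* Let $k=M+\lceil24/\eta\rceil$ and $A=9k+24$. Generate $x$ as $Xu$, where $X$ is an $n\times(k+1)$ standard Gaussian matrix and $u$ is an independent uniform point of the sphere $\mathbb S^k$. For $v\in\mathbb S^k$, let $\Phi(v)=q(Xv)$ and $F(v)=f(Xv)$. We claim that with probability $1-O(\delta^{24})$:

- (i) $\Phi$ and $F$ have $C^2(\mathbb S^k)$ norm at most $\delta^{-\eta}$, and $|F-h(\Phi)|\le\delta^8$ on $\mathbb S^k$.
- (ii) $F\ge-\delta^8$ on $\mathbb S^k$.
- (iii) The differential of $\Phi$ along the sphere satisfies $\sigma(J_\Phi(u))\ge\delta^{2\eta}$.

For (i), let $p$ be any polynomial of bounded degree. The function $p(X\cdot)$ on $\mathbb S^k$ lies in a fixed space of bounded dimension, so its $C^2$ norm is at most a constant times its $L^2(\mathbb S^k)$ norm. For fixed $s\ge2$, the $s$th moment of the latter is at most $\|p\|_s^s=O(\|p\|^s)$. Now apply Markov's inequality with large $s$ to $q_i$, $f$ and $f-h(q)$.

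If (i) holds and (ii) fails, then $F<0$ on a cap of radius $\delta^9$, which has measure $\Omega(\delta^{9k})$. The expected measure of $\{F<0\}$ is at most $\delta^A$, so this has probability $O(\delta^{24})$.

For (iii), condition on $u$ and $x$. The restriction of $X$ to $u^\perp$ is still standard Gaussian. Hence $\sigma(J_\Phi(u))\ge\sigma(J_q(x))\,\sigma(\Gamma)$ for an $m\times k$ standard Gaussian matrix $\Gamma$. If $\sigma(\Gamma)<\delta^\eta$, some row of $\Gamma$ is within $\sqrt m\,\delta^\eta$ of the span of the others. This has probability $O(\delta^{\eta(k-m+1)})=O(\delta^{24})$.

Now assume (i)–(iii). In normal coordinates at $u$, restrict $\Phi$ to the row space of $J_\Phi(u)$. Its differential at the origin has an inverse of norm at most $\delta^{-2\eta}$. Within radius $c\delta^{3\eta}$, the differential changes by at most $\delta^{2\eta}/2$.

By the inverse function theorem, every point at distance $b\le c\delta^{5\eta}/2$ from $\Phi(u)$ has a preimage within $2\delta^{-2\eta}b$ of $u$, at which $\Phi$ is a submersion. In particular, each $y\in B(Y,1)$ satisfies $\ell y=\Phi(v)$ for such a point $v$ with $|v-u|\le|y-Y|$.

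By (i) and (ii), we get $-2\delta^8\le h(\ell y)\le2\delta^{-\eta}$ and $|Y|\le R$. This proves part 1.

For part 2, if $\operatorname{dist}(Y,Z)\le\rho$, then $u$ is within $\rho$ of
$$\{v\in\mathbb S^k:\ \Phi(v)\in\ell Z\text{ and }\Phi\text{ is a submersion at }v\}.$$
This set depends only on $X$, is tame, and has codimension at least $j$. Proposition 2.4(4) completes the proof. ∎

### 6.2 Construction of the sum of squares

Apply Lemma 5.2 to $\tilde h$ with $r=\delta$. Fix a smooth function $\chi$ supported in $B(0,1/2)$ with $\sum_a\chi(y-a)^2=1$, where $a$ ranges over $\frac1{2m}\mathbb Z^m$. Let $\chi_a(y)=\chi(y/\delta-a)$.

Whenever the support of $\chi_a$ meets $\Omega$, choose a point $y_a$ in the intersection. The support then lies in $B(y_a,\delta)$. Choose a sum of boundedly many squares $\sum_ig_{a,i}^2\in\Sigma_L$ attaining $e(y_a)$, and define
$$G_{a,i}=\chi_ag_{a,i},\qquad S=\sum_{a,i}G_{a,i}^2.$$

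There are at most $\delta^{-2m}$ functions $G_{a,i}$. Since $\sum_ig_{a,i}^2\le2$ on $B(y_a,\delta)$, we have $0\le S\le2$ everywhere. As the $g_{a,i}$ have bounded degree, we also have $|\partial^\alpha G_{a,i}|=O_\alpha(\delta^{-|\alpha|})$.

### 6.3 Analysis of the error

For $y\in\Omega$, the error $|\tilde h(y)-S(y)|$ is at most the largest $e(y_a)$ with $|y_a-y|\le\delta$. Lemmas 5.2 and 6.2 give
$$E\big[(\tilde h-S)(Y)^2\,1_{Y\in\Omega}\big]=O\big(\delta^{12-2\eta}+\delta^{9-2\eta}\delta^{2(1-\eta)}+\delta^{8-2\eta}\delta^{3(1-\eta)}\big)=O(\delta^{11-5\eta}).$$

Recall that $f$ is within $O(\delta^7)$ of $3\delta^{-\eta}\tilde h(Y)$. By Hölder's inequality, the event $Y\notin\Omega$ contributes at most $(\|f\|_4+6\delta^{-\eta})\cdot O(\delta^6)$ to the norm of $f-3\delta^{-\eta}S(Y)$. Therefore
$$\|f-3\delta^{-\eta}S(Y)\|=O(\delta^{11/2-4\eta}).\tag{4}$$

It remains to replace each $G=G_{a,i}$ by a polynomial in $x$. The bounds on its support and derivatives give
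$$G(Y)=\int\widehat G(\xi)e^{i\xi\cdot Y}d\xi,\qquad|\widehat G(\xi)|=O_l\big(\delta^m(1+\delta|\xi|)^{-l}\big)\quad\text{for every }l.$$
So $\int|\widehat G|=O(1)$, and the frequencies $|\xi|>\delta^{-1-\eta}$ contribute $O(\delta^{2m+6})$.

For the remaining frequencies, $\xi\cdot Y$ is a polynomial in $x$ of degree at most $d$ and norm $O(\delta^{-1-7\eta})$. Theorem 1.3 approximates $e^{i\xi\cdot Y}$ in $L^4$ to within $\delta^{2m+6}$, using degree
$$O\big(\delta^{-2-14\eta}\log^{5d}(1/\delta)\big)\le D.$$
Integrating over $\xi$ and taking real parts, we obtain real $P_{a,i}\in\mathcal P_D$ with $\|P_{a,i}-G_{a,i}(Y)\|_4=O(\delta^{2m+6})$.

Since $\|P^2-G^2\|\le\|P-G\|_4\|P+G\|_4$, we conclude that $\|\sum_{a,i}P_{a,i}^2-S(Y)\|=O(\delta^6)$. Together with (4), this proves (3) and hence Theorem 1.1(2). ∎

## 7 A non-negative quartic which attains the bound

We finish by proving Theorem 1.1(1). All constants in this section are absolute. We shrink the quartic of Choi and Lam [CL] until it is slightly smaller than what degree $D$ can resolve. Using such polynomials at small scales as obstructions to smooth sums of squares is an idea which appears in [BBCP].

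**Definition 7.1.** Let
$$W(u)=u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3+1.$$
Let $r=D^{-1/2}$ and $\delta=\kappa r$ for a small constant $\kappa\in(0,1)$, and take
$$f_\delta(x)=\delta^4W(x/\delta)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4\delta x_1x_2x_3+\delta^4.$$

By the AM-GM inequality, $W\ge0$. To see that $W$ is not a sum of squares, suppose that $W=\sum g_i^2$, so that each $g_i$ has degree at most $2$. The coefficients of $u_j^4$ show that no $g_i$ contains $u_j^2$. The coefficients of $u_j^2$ then show that no $g_i$ contains $u_j$. Every $g_i$ is therefore an even function, whereas $W$ is not.

**Lemma 7.2.** There is a bounded function $v$ on the unit ball $B\subset\mathbb R^3$ such that $\int_BvW=-1$ and, for every real polynomial $g$,
$$\int_Bvg^2\ge-C\max_{|\alpha|=3}\max_B|\partial^\alpha g|^2.$$

*Proof.* The cone $\Sigma_2$ is closed, so some linear functional on $\mathcal P_4$ is non-negative on $\Sigma_2$ and negative on $W$. Adding a small multiple of integration over $B$ makes it positive on all nonzero squares. After scaling, it has the form $p\mapsto\int_Bvp$ for a polynomial $v$ with $\int_BvW=-1$.

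Write $g=g_2+g_3$, where $g_2$ is the quadratic Taylor polynomial at $0$. Let $a=\max_B|g_2|$ and $b=\max_B|g_3|$. Then
$$\int_Bvg^2\ge ca^2-C(2ab+b^2)\ge-C'b^2,$$
and Taylor's theorem bounds $b$ by the third derivatives. ∎

We pay for these third derivatives with the positive weight $w(x)=r^{-3}(1+|x|/r)^{-8}$ on $\mathbb R^3$.

**Lemma 7.3.** If $g\in\mathcal P_D$ is a real polynomial on $\mathbb R^3$, $|x|\le r$ and $|\alpha|\le3$, then $r^{2|\alpha|}|\partial^\alpha g(x)|^2\le C\,E[wg^2]$.

*Proof.* We first note that for $k\geq1$, $G\in\mathcal P_k$ and $|x|\le1$,
$$|\partial^\alpha G(x)|^2\le Ck^{|\alpha|+3/2}\int G(y)^2e^{-|y|^2}dy.\tag{5}$$
Indeed, rescaling by $\sqrt2$ reduces this to the standard Gaussian weight, for which $\|\partial^\alpha G\|^2\le k^{|\alpha|}\|G\|^2$. Mehler's formula for the orthonormal Hermite polynomials is
$$\sum_I\theta^{|I|}h_I(x)^2=(1-\theta^2)^{-3/2}e^{\theta|x|^2/(1+\theta)}.$$
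With $\theta=1-\frac1{2k}$, it gives $\sum_{|I|\le k}h_I(x)^2=O(k^{3/2})$ for $|x|\le\sqrt2$. Now (5) follows from Cauchy–Schwarz.

To localize (5), let $s(t)=(\sin t/t)^4$. This is the characteristic function of a random variable in $[-4,4]$, so $|s^{(j)}|\le4^j$. Take $j=1000D$, let $s_j$ be the Taylor polynomial of $s$ of degree less than $j$, and set $\phi(y)=s_j(|y|/r)$. Since $s$ is even, $\phi$ is a polynomial.

Using $|y|^j\le(4j/e)^{j/2}e^{|y|^2/8}$, we get
$$|\phi(y)-s(|y|/r)|\le\frac{(4|y|\sqrt D)^j}{j!}\le\Big(\frac{64eD}{j}\Big)^{j/2}e^{|y|^2/8}\le e^{-D}e^{|y|^2/8}.$$
As $(1+|y|/r)^4\le CD^2e^{|y|^2/8}$, it follows that
$$|\phi(y)|\le C(1+|y|/r)^{-4}e^{|y|^2/4}.$$

Applying (5) to $G=\phi g$ gives $r^{2|\alpha|}|\partial^\alpha(\phi g)(x)|^2\le C\,E[wg^2]$ for all $|\alpha|\le3$. On $B(0,r)$, the power series of $s$ shows that $\phi\ge0.4$ and $r^{|\alpha|}|\partial^\alpha\phi|=O(1)$. The lemma follows from the product rule applied to $g=(\phi g)/\phi$. ∎

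*Proof of Theorem 1.1(1).* For polynomials $p$ on $\mathbb R^3$, define
$$\tilde E[p]=\int_Bv(u)\,p(\delta u)\,du+C_1\kappa^6E[wp].$$
If $g\in\mathcal P_D$, then by Lemma 7.3 the squared third derivatives of $u\mapsto g(\delta u)$ are $O(\kappa^6E[wg^2])$ on $B$. By Lemma 7.2, we can choose $C_1$ independently of $\kappa$ so that $\tilde E[g^2]\ge0$ for all such $g$.

On the other hand, $f_\delta(x)\le C(r+|x|)^4$, and $(1+|u|)^{-4}$ is integrable on $\mathbb R^3$. Thus $E[wf_\delta]=O(r^4)$ and
$$\tilde E[f_\delta]\le-\kappa^4r^4+C\kappa^6r^4.$$
Fix $\kappa$ so that this is at most $-\kappa^4r^4/2$.

If $\gamma$ denotes the Gaussian density on $\mathbb R^3$, then $\tilde E[p]=E[Vp]$ for
$$V(x)=\frac{\delta^{-3}v(x/\delta)\,1_{|x|\le\delta}}{\gamma(x)}+C_1\kappa^6w(x).$$
Both terms have norm $O(r^{-3/2})$.

Now view $V$ as a function of the first three coordinates of $\mathbb R^n$. Fixing the other coordinates shows that $E[Vg^2]\ge0$ still holds for every real $g\in\mathcal P_D$. By Lemma 2.2,
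$$\operatorname{dist}(f_\delta,\Sigma_D)\ge c\,r^{4+3/2}=cD^{-11/4}.$$
Since $3\le\|f_\delta\|=O(1)$, the polynomial $f=f_\delta/\|f_\delta\|$ has the required properties. ∎

## 8 Future Work

We have found the exponent at which the Gaussian gap between non-negative polynomials of fixed degree and sums of squares of higher degree closes. Our arguments leave several questions open.

1. Can the factor $D^\eta$ in Theorem 1.1(2) be removed?
2. Our constants $A$ and $C$ pass through Theorem 6.1 and grow extremely quickly with $d$. What is the true dependence?
3. The quartic in Section 7 depends on $D$. What is the slowest possible decay for one fixed polynomial?
4. The recursion in Section 4 needs the exponent $3/2$ of Lemma 4.1 to be less than $2$. Does Theorem 1.3 hold in $L^p$ for every finite $p$?

## Appendix A: The non-singular decomposition

For completeness, we derive Theorem 6.1 from the following result, by a variant of Kane's iteration.

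**Proposition A.1 ([K1, Proposition 11]).** Fix $d,c,N>0$. Suppose that $p\in\mathcal P_d$, $\|p\|\le1$ and $\Pr[|\nabla p|<\epsilon]>\epsilon^N$. Then there are boundedly many polynomials $a_i,b_i$ of degree less than $d$, with $\|a_i\|\|b_i\|=O(\epsilon^{-c})$ and $\deg a_i+\deg b_i=d$, such that the degree $d$ Hermite part of $p-\sum a_ib_i$ has norm $O(\epsilon^{1-c})$.

*Proof of Theorem 6.1.* We prove the statement for tuples $f=(f_1,\dots,f_k)$ with each $\|f_i\|\le1$, allowing $M$ to depend on $k$. We use induction on $d$. For $d=0$, take $m=0$, with the convention that $\sigma=\infty$ for an empty tuple.

For $d\ge1$, we maintain a representation
$$f=Ut+H(b)+\text{error}$$
with the following properties.

- $t$ is a tuple of $l\le k$ polynomials in $\mathcal P_d$ of bounded norm.
- $U$ is a $k\times l$ matrix of operator norm at most $1$.
- $b$ is a tuple of boundedly many polynomials in $\mathcal P_{d-1}$ of norm at most $1$.
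- $H$ is a polynomial map of degree at most $2$ with coefficients of size at most $\delta^{-O(1)}$.
- The error has norm $O(\delta^{N+1})$.

Initially $t=f$ and $U=I$. We may rotate $t$ at any time by adjusting $U$.

*Deletion.* If $|Uv|\le\delta^{N+1}$ for a unit vector $v$, rotate so that $v=e_1$ and move the contribution of $t_1$ into the error. This decreases $l$.

*Refinement.* Otherwise, apply the induction hypothesis to $b$, with $\eta/4$ in place of $\eta$ and a sufficiently large exponent $N'\ge N+1$. We obtain $q'$ and $h'$ with $\|H(b)-H(h'(q'))\|\le\delta^{N+1}$, using hypercontractivity. Let $q=(t/C_1,q')$, where $C_1$ bounds the norms of the $t_i$. If $\Pr[\sigma(J_q)<\delta^\eta]\le\delta^N$, we are done. This is always the case when $l=0$.

If not, then with probability at least $\delta^N/2$ we have
$$\sigma(J_q)<\delta^\eta,\qquad\sigma(J_{q'})\ge\delta^{\eta/4},\qquad|J_q|\le\delta^{-\eta/8}.$$
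On this event, some unit vector $(\alpha,\beta)$ has $|(\alpha,\beta)^TJ_q|<\delta^\eta$. The last two inequalities force $|\alpha|\ge\delta^{\eta/2}$. Passing to a $\delta^{2\eta}$-net of the unit vectors with this property, we find one fixed vector for which
$$\Pr\big[\,|\nabla(\alpha\cdot t/C_1+\beta\cdot q')|<2\delta^\eta\big]\ge\delta^{O(1)}.$$

Divide this polynomial by a constant and apply Proposition A.1 with $c=1/8$. Up to a remainder of norm $O(\delta^{7\eta/8})$, it expresses $\alpha\cdot t$ as a quadratic in boundedly many polynomials of degree less than $d$.

Rotate so that $\alpha/|\alpha|=e_1$ and divide by $|\alpha|$. Then $t_1$ is such a quadratic plus $\delta^{\eta/4}t_1'$, where $\|t_1'\|\le1$. Absorb the quadratic into $H(b)$, replace $t_1$ by $t_1'$, and multiply the first column of $U$ by $\delta^{\eta/4}$.

Each refinement multiplies the product of the singular values of $U$ by $\delta^{\eta/4}$. So a deletion occurs after at most $\lceil4k(N+1)/\eta\rceil$ consecutive refinements. There are at most $k$ deletions. The number of steps is therefore bounded in terms of $k,N,\eta$ alone, and all the implied constants remain bounded. ∎
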